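\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}^d}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\Fp}{\mathscr{F}_{\mathsf{prelu}}}
\newcommand{\Hol}{\mathscr{H}^{\beta,d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
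\newcommand{\eps}{\varepsilon}

\title{A short proof of the detection rate of the PReLU two-sample test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic measure of the quality of a two-sample test is the smallest discrepancy that it detects reliably.
Park and Kim (2026) showed that a test built from one PReLU neuron detects all pairs of distributions on the $d$-dimensional ball whose $\beta$-H\"older distance is at least of order $(n^{-1/2}\vee n^{-\beta/(d+3)})\log n$, for $\beta\neq(d+3)/2$.
Their argument depends on an approximation theorem for shallow networks, proved with spherical harmonics, and on an entropy integral.
We give a short proof that needs neither.
The second difference of a neuron is a triangular kernel, and Plancherel's identity for this kernel yields the exponent $d+3$ at once.
The power is then bounded by applying Markov's inequality to one discriminator.
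The proof covers all three proposed thresholds and allows any diverging factor in place of $\log n$.
\end{abstract}

\section{Introduction}

This paper concerns the power of a nonparametric two-sample test.
Such a test has to decide whether two data sets share a distribution when no model for that distribution is available.

We observe independent samples $\mathbf X_1,\dots,\mathbf X_n\overset{\text{i.i.d.}}{\sim}\rP$ and $\mathbf Y_1,\dots,\mathbf Y_n\overset{\text{i.i.d.}}{\sim}\rQ$ in the unit ball of $\R^d$, with empirical measures $\rP_n$ and $\rQ_n$.
A class $\mathscr F$ of bounded functions, called discriminators, defines the integral probability metric (IPM)
\[
D_{\mathscr F}(\rP,\rQ)\coloneqq\sup_{f\in\mathscr F}\left|\int f\,d(\rP-\rQ)\right|.
\]
Writing $\Hol$ for the unit ball of the $\beta$-H\"older space, we consider the hypotheses
\begin{equation}\label{eq:hyp}
\mathbb H_0:\rP=\rQ\qquad\text{vs.}\qquad
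\mathbb H_1(\kappa_n):D_{\Hol}(\rP,\rQ)\ge\kappa_n .
\end{equation}

The test PReLU-TST of \citet{ParkKim} rejects for large values of $D_{\mathscr F}(\rP_n,\rQ_n)$, where $\mathscr F$ consists of single neurons with the parametric ReLU (PReLU) activation.
Their main result, Theorem~8, says that its power tends to one uniformly over $\mathbb H_1(\kappa_n)$ if, for some $c>0$,
\begin{equation}\label{eq:cases}
\begin{aligned}
&\text{(i)}&&\beta>\tfrac{d+3}{2}\quad\text{and}\quad\kappa_n\ge c\,n^{-1/2}\log n,\qquad\text{or}\\
&\text{(ii)}&&\beta<\tfrac{d+3}{2}\quad\text{and}\quad\kappa_n\ge c\,n^{-\beta/(d+3)}\log n.
\end{aligned}
\end{equation}

Our purpose is to give a simpler proof of this theorem.
The difficulty is to show that whenever some H\"older function separates $\rP$ from $\rQ$, some single neuron separates them by a suitable amount.
The original proof imports this fact from work in which H\"older functions are approximated by superpositions of neurons.
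We construct no such superposition. We use three neurons at a time to bound the Fourier transform of $\rP-\rQ$.

The paper contributes the following.
\begin{itemize}
\item We prove the comparison between the H\"older and PReLU metrics directly, from a second-difference identity (Propositions~\ref{prop:freq} and~\ref{prop:holder}).
\item We bound the power by the variance of one discriminator (Theorem~\ref{thm:fixed}), and we bound the random thresholds without covering numbers (Proposition~\ref{prop:thr}).
\item We deduce a finite-sample inequality that contains both cases of \eqref{eq:cases} (Theorem~\ref{thm:local}). Beyond basic Fourier analysis and probability, its proof quotes only Whitney's extension theorem, which serves to continue a H\"older function outside the ball.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and reviews earlier work.
Section~\ref{sec:main} explains the idea and states the results, and Section~\ref{sec:conc} concludes.
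Complete proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors are set in bold and $\|\cdot\|$ is the Euclidean norm.
The closed unit ball and the unit sphere of $\R^d$ are $\B$ and $\Sph$, and all probability measures on $\R^d$ are supported on $\B$.
We put $u_+=\max(u,0)$ and $a\vee b=\max(a,b)$.
The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $d$, $\beta$ and the slopes $\ell_{\min},\ell_{\max}$ introduced below.
The symbols $\eps_1,\eps_2,\dots$ denote independent uniform random signs, independent of everything else.

For a finite signed measure $\nu$ we write $\nu(f)=\int f\,d\nu$ and $\widehat\nu(\bxi)=\int e^{-i\bxi^\top\bx}\,d\nu(\bx)$.
The Fourier transform of a function is defined with the same convention.

For $\beta>0$, let $k$ be the integer with $k<\beta\le k+1$.
For $f\in C^k(\Omega)$, where $\Omega=\B$ or $\R^d$, set
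\[
\|f\|_{\beta,\Omega}=\sum_{|\ba|\le k}\sup_{\Omega}|f^{(\ba)}|
+\sum_{|\ba|=k}\ \sup_{\bx\ne\by\in\Omega}\frac{|f^{(\ba)}(\bx)-f^{(\ba)}(\by)|}{\|\bx-\by\|^{\beta-k}},
\]
where $\ba$ runs over multi-indices. Then $\Hol\coloneqq\{f:\|f\|_{\beta,\B}\le1\}$.

\subsection{Related Works}

\citet{ParkKim} combine two estimates.
The first is a uniform deviation bound, obtained from covering numbers and Dudley's integral.
The second is the comparison of the H\"older and ReLU metrics of \citet[Theorem~2]{ParkEtAl}.
The latter rests on the approximation theorem of \citet[Theorem~2.1]{YangZhou}, who develop the method of \citet{Bach}.
That method lifts the problem to a sphere, and uses the Gegenbauer coefficients of the ReLU together with spherical moduli of smoothness.

The simplest earlier route to this approximation theorem that we know of goes through \citet[Theorem~1]{MSX}.
They embed the $L^2$-Sobolev space of order $(d+3)/2$ into the ReLU variation space.
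Their proof uses Radon inversion, the Peano kernel formula, Plancherel's identity, a separate bound for a polynomial remainder, and a density argument.
A smoothing step is then needed to reach H\"older classes.
Of these ingredients we keep only Plancherel's identity and the smoothing.

Working with the measure $\rP-\rQ$, as we do, also has precedents.
The closest is \citet[Appendix~B]{DHZ}, who use Fourier transforms of projections to compare averaged squared ReLU errors with a Mat\'ern maximum mean discrepancy of Sobolev order $(d+3)/2$.
Proposition~\ref{prop:freq} is a band-limited estimate of the same kind, and what we offer is its short derivation.
\citet{BG} and \citet{Zighem} prove related comparisons for max-sliced Wasserstein distances.
In particular, Lemma~3.2 and Remark~3.5 of the latter contain the same dyadic summation and the same use of polar coordinates as below.

The individual tools are classical.
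The expression of a triangular kernel by three ReLUs is folklore, and our smoothing step is the Littlewood--Paley decomposition.
Fourier transforms and finite differences give lower bounds for half-space discrepancy in the work of Beck and of \citet{CMS}; see \citet{Matousek}.
The bound on the thresholds uses the contraction argument of \citet{LT}, applied to a neuron as in \citet{BM} and \citet{Bach}.
It also uses the familiar device of swapping observations in pairs; see \citet{KBW} for this device and \citet{MS} for general power bounds for permutation tests.

\section{PReLU-TST: power analysis using second differences}\label{sec:main}

\subsection{Motivation}

The activation with slope $\ell$ is $\phi_\ell(u)=u_+-\ell(-u)_+=\ell u+(1-\ell)u_+$.
A second difference removes its linear part and leaves a triangular kernel:
\begin{equation}\label{eq:tent}
\phi_\ell(u+h)-2\phi_\ell(u)+\phi_\ell(u-h)=(1-\ell)\,(h-|u|)_+,\qquad h>0.
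\end{equation}
Suppose that all neurons have nearly equal means under $\rP$ and $\rQ$.
Then every one-dimensional projection of $\rP-\rQ$ is small after convolution with this kernel.
The Fourier transform of the kernel is of order $h^2$ at all frequencies up to $1/h$, so the convolution can be undone on that range.

\subsection{PReLU-IPM and its relation to H\"older-IPM}

Fix real numbers $\ell_{\min}\le\ell_{\max}$ with $\ell_{\min}<1$, and let $\Lambda=\max(1,|\ell_{\min}|,|\ell_{\max}|)$.
The choice recommended by \citet{ParkKim} is $\ell_{\min}=-1$ and $\ell_{\max}=1/2$.
The discriminator class is
\[
\Fp=\big\{\bx\mapsto\phi_\ell(\bt^\top\bx+\mu):\ \ell\in[\ell_{\min},\ell_{\max}],\ \bt\in\Sph,\ \mu\in[-1,1]\big\}.
\]
Its members are $\Lambda$-Lipschitz and bounded by $2\Lambda$ on $\B$. Throughout, we abbreviate
\[
\nu=\rP-\rQ,\qquad D=D_{\Fp}(\rP,\rQ),\qquad D_n=D_{\Fp}(\rP_n,\rQ_n),\qquad s=\frac{d+3}{2}.
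\]
The key estimate, proved in Appendix~\ref{app:freq}, is the following consequence of \eqref{eq:tent}.

\begin{proposition}\label{prop:freq}
For all $\rP,\rQ$ and all $R\ge1$,
\[
\int_{\|\bxi\|\le R}|\widehat\nu(\bxi)|^2\,d\bxi\lesssim R^{d+3}D^2 .
\]
In particular, $D=0$ only if $\rP=\rQ$.
\end{proposition}

Applying it to the dyadic frequency pieces of a H\"older function gives the comparison that \citet[Corollary~3]{ParkKim} take from the literature. The proof is in Appendix~\ref{app:holder}.

\begin{proposition}\label{prop:holder}
Let $\beta>0$ and $\beta\neq s$. For all $\rP,\rQ$,
\[
D_{\Hol}(\rP,\rQ)\lesssim D^{\min(1,\,\beta/s)} .
\]
\end{proposition}

\subsection{PReLU-TST and its power}

For $\alpha\in(0,1)$, PReLU-TST is $T=\mathbb I(D_n\ge\eta_{\alpha,n})$, where $\mathbb I$ is the indicator function and the threshold $\eta_{\alpha,n}\ge0$ may depend on the data.
Everything below holds equally for the rule $\mathbb I(D_n>\eta_{\alpha,n})$.

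\subsubsection{Size of the threshold}

The only property of the threshold that we need is that, for some constant $A$,
\begin{equation}\label{eq:thr}
\E_{(\rP,\rQ)}\,\eta_{\alpha,n}\le A/\sqrt n\qquad\text{for all }n,\rP,\rQ .
\end{equation}
\citet[Section~3.4.1]{ParkKim} propose three thresholds.

\paragraph{(1) The deterministic threshold.}
Here $\eta_{\alpha,n}=\big(2c_2+4\Lambda\sqrt{\log(2/\alpha)}\big)/\sqrt n$, where $c_2$ does not depend on $n$, $\rP$ or $\rQ$.
Condition \eqref{eq:thr} holds by definition.

\paragraph{(2) The Gaussian threshold.}
Here $\sqrt n\,\eta_{\alpha,n}$ is the $(1-\alpha)$-quantile of $\sup_{f\in\Fp}|G(f)|$, where $G$ is a separable mean-zero Gaussian process.
Its covariance is $2\rM(fg)$, where $\rM$ is $\rP$ or the pooled empirical measure.
We also allow the covariance $2\{\rM(fg)-\rM(f)\rM(g)\}$, which is that of $\sqrt n(\rP_n-\rQ_n)$ when $\rP=\rQ=\rM$.

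\paragraph{(3) The permutation threshold.}
Here $\eta_{\alpha,n}$ is the $(1-\alpha)$-quantile, given the data, of the statistic recomputed after a uniformly random permutation of the $2n$ observations.

\medskip
\citet{ParkKim} state without proof that the last two thresholds are $O(n^{-1/2})$.
The bound is needed uniformly over the alternatives, so we prove it in Appendix~\ref{app:thr}.

\begin{proposition}\label{prop:thr}
Thresholds (2) and (3) satisfy \eqref{eq:thr} with $A=16\Lambda/\alpha$.
This remains true if the quantile is replaced by the empirical quantile of finitely many Monte Carlo draws.
\end{proposition}

\subsubsection{Power under fixed and local alternatives}

We first treat a single pair of distributions. The proof is in Appendix~\ref{app:fixed}.

\begin{theorem}[Fixed alternatives]\label{thm:fixed}
If \eqref{eq:thr} holds and $\rP\ne\rQ$, then for every $n\ge1$,
\[
\Prob_{(\rP,\rQ)}(T=0)\le\frac{A+\sqrt2\,\Lambda}{\sqrt n\,D}.
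\]
\end{theorem}

Inserting Proposition~\ref{prop:holder} gives the main theorem; see Appendix~\ref{app:local}.

\begin{theorem}[Local alternatives]\label{thm:local}
Let $\alpha\in(0,1)$, $\beta>0$ and $\beta\ne(d+3)/2$.
Let $\eta_{\alpha,n}$ be one of the thresholds (1)--(3), or any other threshold satisfying \eqref{eq:thr}.
Put $r_n=n^{-1/2}\vee n^{-\beta/(d+3)}$ and $\gamma=1\vee\frac{d+3}{2\beta}$.
For all $n\ge1$, all $\kappa_n>0$ and all $(\rP,\rQ)$ in the alternative $\mathbb H_1(\kappa_n)$ of \eqref{eq:hyp},
\[
\Prob_{(\rP,\rQ)}(T=0)\lesssim(1+A)\left(\frac{r_n}{\kappa_n}\right)^{\gamma}.
\]
Consequently, whenever $\kappa_n/r_n\to\infty$, and in particular in both cases of \eqref{eq:cases},
\[
\lim_{n\to\infty}\ \inf_{(\rP,\rQ)\in\mathbb H_1(\kappa_n)}\Prob_{(\rP,\rQ)}(T=1)=1 .
\]
\end{theorem}

The infimum over an empty alternative is read as $1$.
The rate $r_n$ is that of \citet{ParkKim}, whose argument also uses $\log n$ only as a diverging factor.

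\section{Conclusions}\label{sec:conc}

We have derived the detection rate of PReLU-TST without approximating functions by networks.
The proof accounts for the exponent in a simple way: $d+3=4+(d-1)$, where $R^4$ is the squared cost of undoing a second difference and $R^{d-1}$ is the Jacobian of polar coordinates.
It also shows that the complexity of the discriminator class enters only through the threshold.
A natural next step is to try the same argument on other activations that have a compactly supported finite difference.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:freq}}\label{app:freq}

\begin{proof}
Fix $\ell=\ell_{\min}$ and $\bt\in\Sph$. We have
\begin{equation}\label{eq:allmu}
\left|\int\phi_\ell(\bt^\top\bx+\mu)\,d\nu(\bx)\right|\le D\qquad\text{for every }\mu\in\R .
\end{equation}
For $|\mu|\le1$ this follows from the definition of $D$.
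For $|\mu|>1$, replacing $\mu$ by its sign changes the integrand by a constant on $\B$, and $\nu$ has total mass zero.

Put $h=1/R\le1$ and
\[
\tau(u)=(h-|u|)_+,\qquad w(t)=\int\tau(\bt^\top\bx-t)\,d\nu(\bx).
\]
The function $w$ vanishes outside $[-2,2]$, and $|w|\le4D/(1-\ell)$ by \eqref{eq:tent} and \eqref{eq:allmu}.
Since $\tau$ is even, Fubini's theorem gives $\widehat w(r)=\widehat\tau(r)\,\widehat\nu(r\bt)$.
For $0\le r\le R$,
\[
\widehat\tau(r)=\int_{-h}^h(h-|u|)\cos(ru)\,du\ge h^2\cos1\ge\frac1{2R^2}.
\]
Plancherel's identity therefore yields
\[
\int_0^R|\widehat\nu(r\bt)|^2\,dr\le4R^4\int_\R|\widehat w(r)|^2\,dr=8\pi R^4\int_{-2}^2w(t)^2\,dt\lesssim R^4D^2 .
\]
In polar coordinates, with the counting measure on $\mathbb S^0$ if $d=1$, we obtain
\[
\int_{\|\bxi\|\le R}|\widehat\nu(\bxi)|^2\,d\bxi
\le R^{d-1}\int_{\Sph}\int_0^R|\widehat\nu(r\bt)|^2\,dr\,d\bt\lesssim R^{d+3}D^2 .
\]
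If $D=0$, the continuous function $\widehat\nu$ vanishes identically, and so $\rP=\rQ$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:holder}}\label{app:holder}

We use the following textbook fact.
It is Whitney's extension theorem \citep[Chapter~VI, Theorem~4]{Stein}, followed by multiplication by a smooth cutoff.
Whitney's compatibility conditions hold by Taylor's formula, because $\B$ is convex.

\begin{lemma}[Extension]\label{lem:ext}
Every $f\in\Hol$ is the restriction to $\B$ of a function $F$ on $\R^d$ that vanishes outside $2\B$ and satisfies $\|F\|_{\beta,\R^d}\lesssim1$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:holder}]
By Proposition~\ref{prop:freq} we may assume $D>0$. Let $f\in\Hol$, and let $F$ be as in Lemma~\ref{lem:ext}.
Fix a real even Schwartz function $K$ such that $\widehat K$ is supported in $\B$ and equals $1$ near the origin.
Then $\int K=1$, and all moments of $K$ of positive order vanish. For $j\ge0$ define
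\[
F_j(\bx)=\int F(\bx+2^{-j}\by)K(\by)\,d\by .
\]
Its transform $\widehat F_j(\bxi)=\widehat F(\bxi)\widehat K(2^{-j}\bxi)$ is smooth and supported in $\{\|\bxi\|\le2^j\}$.

By Taylor's formula and the H\"older condition, the remainder
\[
\rho_{\by}(\bx)=F(\bx+\by)-\sum_{|\ba|\le k}F^{(\ba)}(\bx)\,\frac{\by^{\ba}}{\ba!}
\]
satisfies $\|\rho_\by\|_{L^\infty}\lesssim\|\by\|^\beta$.
As a function of $\bx$ it vanishes outside two balls of radius $2$, so also $\|\rho_\by\|_{L^2}\lesssim\|\by\|^\beta$.
The moment conditions give $F_j-F=\int\rho_{2^{-j}\by}\,K(\by)\,d\by$.
Minkowski's inequality then shows that $\|F_j-F\|_{L^p}\lesssim2^{-j\beta}$ for $p\in\{2,\infty\}$.
Setting $u_0=F_0$ and $u_j=F_j-F_{j-1}$ for $j\ge1$, we conclude that
\[
F=\sum_{j\ge0}u_j\ \text{ uniformly},\qquad\|u_j\|_{L^2}+\|u_j\|_{L^\infty}\lesssim2^{-j\beta}.
\]

We bound $\nu(u_j)$ in two ways. First, $|\nu(u_j)|\le2\|u_j\|_{L^\infty}\lesssim2^{-j\beta}$.
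Second, by Fourier inversion, the Cauchy--Schwarz inequality, Plancherel's identity and Proposition~\ref{prop:freq},
\[
|\nu(u_j)|=\frac1{(2\pi)^d}\left|\int_{\|\bxi\|\le2^j}\widehat u_j(\bxi)\,\widehat\nu(-\bxi)\,d\bxi\right|
\lesssim\|u_j\|_{L^2}\,2^{js}D\lesssim2^{j(s-\beta)}D .
\]
If $\beta>s$, summing the second bound gives $|\nu(f)|\lesssim D$.
If $\beta<s$, we split the sum at $R=D^{-1/s}$ and get
\[
|\nu(f)|\lesssim\sum_{j:\,2^j\le R}2^{j(s-\beta)}D+\sum_{j:\,2^j>R}2^{-j\beta}
\lesssim R^{s-\beta}D+R^{-\beta}=2D^{\beta/s}.
\]
Taking the supremum over $f\in\Hol$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:thr}}\label{app:thr}

This subsection is not needed for threshold (1).
The next lemma is standard, and we include its proof for completeness.

\begin{lemma}\label{lem:rad}
For any $\bz_1,\dots,\bz_N\in\B$, we have
$\E\sup_{f\in\Fp}\big|\sum_{i=1}^N\eps_if(\bz_i)\big|\le8\Lambda\sqrt N$.
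\end{lemma}

\begin{proof}
Let $\bv=(\bt,\mu)$ range over $\Sph\times[-1,1]$, and put $b_i(\bv)=\bt^\top\bz_i+\mu$.
For any bounded function $g$ of $\bv$,
\begin{align*}
2\,\E\sup_{\bv}\{g(\bv)+\eps_ib_i(\bv)_+\}
&=\sup_{\bv,\bv'}\{g(\bv)+g(\bv')+b_i(\bv)_+-b_i(\bv')_+\}\\
&\le\sup_{\bv,\bv'}\{g(\bv)+g(\bv')+|b_i(\bv)-b_i(\bv')|\}\\
&=2\,\E\sup_{\bv}\{g(\bv)+\eps_ib_i(\bv)\}.
\end{align*}
In the last step the absolute value can be dropped, by symmetry in $\bv$ and $\bv'$.
Apply this for each $i$ in turn, conditionally on the other signs.
For $S(\bv)=\sum_i\eps_ib_i(\bv)_+$ we get
\[
\E\sup_\bv S(\bv)\le\E\sup_\bv\sum_i\eps_ib_i(\bv)
=\E\Big\|\sum_i\eps_i\bz_i\Big\|+\E\Big|\sum_i\eps_i\Big|\le2\sqrt N .
\]
Since $S$ vanishes at $\mu=-1$, we have $\sup|S|\le\sup S+\sup(-S)$.
As $-S$ has the law of $S$, it follows that $\E\sup|S|\le4\sqrt N$.
Finally, $\sum_i\eps_i\phi_\ell(b_i(\bv))=S(\bv)-\ell S(-\bv)$ and $1+|\ell|\le2\Lambda$.
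\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thr}]
By Markov's inequality, the $(1-\alpha)$-quantile of a distribution on $[0,\infty)$ is at most its mean divided by $\alpha$.
This applies also to the empirical distribution of Monte Carlo draws.
It therefore suffices to show that, given the data, the permuted statistic has mean at most $16\Lambda/\sqrt n$ and $\sup_f|G(f)|$ has mean at most $16\Lambda$.

Let $\mathbf U_1,\dots,\mathbf U_{2n}$ be the pooled observations in uniformly random order.
The order remains uniform if we swap $\mathbf U_i$ and $\mathbf U_{n+i}$ whenever $\eps_i=-1$.
Hence the permuted statistic has the law of
\[
\frac1n\sup_{f\in\Fp}\Big|\sum_{i=1}^n\eps_i\{f(\mathbf U_i)-f(\mathbf U_{n+i})\}\Big| .
\]
Conditioning on the order and applying Lemma~\ref{lem:rad} to each half bounds its mean by $16\Lambda/\sqrt n$.

For the Gaussian process, let $\mathbf Z_1,\mathbf Z_2,\dots$ be i.i.d.\ with law $\rM$, and set
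\[
G_N(f)=\sqrt{2/N}\,\sum_{i=1}^N\eps_i\{f(\mathbf Z_i)-\delta\,\rM(f)\},
\]
where $\delta=0$ for the first covariance and $\delta=1$ for the second.
Lemma~\ref{lem:rad} and $|\rM(f)|\le2\Lambda$ give $\E\sup_f|G_N(f)|\le10\sqrt2\,\Lambda\le16\Lambda$.
By the central limit theorem and Fatou's lemma, the same bound holds for the expected maximum of $|G|$ over any finite subset of $\Fp$.
Separability and monotone convergence extend it to all of $\Fp$.
\end{proof}

\begin{remark}
Although we do not use it, Lemma~\ref{lem:rad} also recovers the deviation bound of \citet[Theorem~4]{ParkKim}, which justifies the level of threshold (1), with $c_2=16\Lambda$.
Indeed, for sample sizes $n$ and $m$,
\[
|D_{\Fp}(\rP_n,\rQ_m)-D|\le W\coloneqq\sup_{f\in\Fp}|(\rP_n-\rQ_m-\nu)(f)|,
\]
and symmetrization gives $\E W\le16\Lambda(n^{-1/2}+m^{-1/2})$.
Changing one observation moves $W$ by at most $2\Lambda/n$ or $2\Lambda/m$.
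By McDiarmid's inequality, $\Prob(W>\E W+t)\le\exp\{-t^2nm/(2\Lambda^2(n+m))\}$ for $t>0$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

\begin{proof}
We have $D>0$ by Proposition~\ref{prop:freq}.
By compactness of the parameter set, some $f\in\Fp$ satisfies $|\nu(f)|=D$. This $f$ does not depend on the data.
Its values on $\B$ lie in an interval of length $2\Lambda$, so its variance under $\rP$ or $\rQ$ is at most $\Lambda^2$.
Thus $\Delta=|(\rP_n-\rQ_n)(f)-\nu(f)|$ satisfies $\E\Delta\le\Lambda\sqrt{2/n}$.

On the event $\{T=0\}$ we have $D\le D_n+\Delta\le\eta_{\alpha,n}+\Delta$.
Markov's inequality and \eqref{eq:thr} give
\[
\Prob_{(\rP,\rQ)}(T=0)\le\frac{\E\eta_{\alpha,n}+\E\Delta}{D}\le\frac{A+\sqrt2\,\Lambda}{\sqrt n\,D}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

\begin{proof}
Threshold (1) satisfies \eqref{eq:thr} by definition, and thresholds (2) and (3) do so by Proposition~\ref{prop:thr}.
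Under $\mathbb H_1(\kappa_n)$, Proposition~\ref{prop:holder} gives $\kappa_n\lesssim D^{1/\gamma}$, that is, $\kappa_n^\gamma\lesssim D$.
Since $r_n^\gamma=n^{-1/2}$, Theorem~\ref{thm:fixed} yields
\[
\Prob_{(\rP,\rQ)}(T=0)\lesssim\frac{1+A}{\sqrt n\,\kappa_n^\gamma}=(1+A)\left(\frac{r_n}{\kappa_n}\right)^\gamma .
\]
The right-hand side does not depend on $(\rP,\rQ)$, and it tends to zero when $\kappa_n/r_n\to\infty$.
In both cases of \eqref{eq:cases} we have $\kappa_n/r_n\ge c\log n$.
\end{proof}

\end{document}
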